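# Stored Samples in Decentralized Nonconvex–PL Minimax Optimization: A Sharp Threshold Between Polynomial and Exponential Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DAMA framework of Cai, Alghunaim and Sayed imposes the same Polyak–Łojasiewicz (PL) condition on online and offline minimax risks. We ask what happens when the offline data are drawn from the online problem: how many samples must each of $K$ agents store to find a pair with gradient norm at most $\varepsilon$? For additive noise of variance $\sigma^2$, $O(\sigma^2/(K\varepsilon^2))$ samples determine such a pair, whatever the condition number $\kappa$. Computing one efficiently takes $\Theta(\kappa\sigma^2/(K\varepsilon^2))$ samples. Below a constant multiple of this threshold, every randomized algorithm needs $\exp(\Omega(\sqrt d))$ gradient evaluations in dimension $d$, even for Gaussian noise. Under strong concavity the gap disappears. The proof rests on a second result: finding an approximate critical point of a perturbed quadratic saddle takes exponentially many queries, even when the accuracy, smoothness and support radius are absolute constants in the Euclidean norm.

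## I. Introduction

Consider $K$ agents that cooperate over a connected network to solve

$$
\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}J(x,y)=\frac1K\sum_{k=1}^K\mathbb E\,Q_k(x,y;\zeta_k). \tag{1}
$$

The risk $J$ is $L$-smooth, nonconvex in $x$, and $\nu$-PL in $y$. Write $z=(x,y)$, $d=d_1+d_2$ and $\kappa=L/\nu$. Following [1], the goal is a pair at which both partial gradients are small. We call $z$ *$\varepsilon$-stationary* if $\|\nabla J(z)\|\le\varepsilon$.

Reference [1] treats (1) alongside its offline version, in which each agent stores $N$ samples, and assumes the PL condition for whichever risk is being optimized. Stored samples, however, are usually drawn from the online distribution, and the PL condition need not survive sampling. This suggests a first question.

***Q1: How many stored samples determine an $\varepsilon$-stationary pair of the online risk?***

The criterion can be checked from any gradient estimate whose error is a fraction of $\varepsilon$, so the answer should not involve $\kappa$. Yet the main bound of [1] multiplies the mean-square error of its gradient estimator by $\kappa^2$.

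***Q2: Must an efficient algorithm amplify the estimation error by a power of $\kappa$?***

We show that it must. The right factor is $\kappa$, and the obstruction is purely computational. Since the PL condition is adopted as a substitute for strong concavity, one more question follows.

***Q3: Does strong concavity carry the same cost?***

It does not.

### A. Related works

Smoothed gradient descent–ascent was introduced in [2] and analyzed under the PL condition in [3]. A recent variance-reduced extension is [4]. Our upper bound uses the algorithm and potential function of [2], [3], with arbitrary biased errors. The lower bounds for nonconvex–PL problems [5], [6], nonconvex–strongly concave problems [7] and stochastic minimization [8] are polynomial. They count oracle calls and do not separate the amount of data from the amount of computation. Generalization bounds under (strong) concavity appear in [9].

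Exponential lower bounds are known for general nonconvex–nonconcave problems. They were proved for coupled constraints in [10]. For product constraints, Bernasconi and Castiglioni [11] proved PPAD-hardness. Bernasconi, Castiglioni, Celli and Hollender [12] then proved a query bound that is exponential in the dimension or in the inverse accuracy.

These last two works are the closest to ours. From [11] we take the device of encoding a bit by the distance between two variables, with many copies whose coefficients guess the feedback from other bits. A threshold that is sharp up to constants requires hardness at *constant* Euclidean accuracy. We obtain it by driving that device with a smooth vector field and controlling the feedback only in mean square, so that constantly many copies suffice.

The field is a smooth form of the path constructions in [13]–[15]. The argument that hides its path follows [16].

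### B. Main contributions

- We prove that approximate critical points of perturbed saddles are exponentially hard to find when all parameters other than the dimension are absolute constants (Theorem 1).
- We locate the gradient error at which nonconvex–PL problems become intractable. Arbitrary errors of size $c\varepsilon/\sqrt\kappa$ are harmless. A *constant* error vector of size $C\varepsilon/\sqrt\kappa$ can force exponential cost (Theorems 2 and 3).
- We deduce an unconditional gap of order $\kappa$ between the statistical and computational sample complexities, and show that strong concavity closes it (Table I).

**Table I.** Requirements for an $\varepsilon$-stationary pair under additive noise.

| Condition in $y$ | Gradient evaluations | Tolerated error | Samples per agent |
|---|---|---|---|
| PL | unlimited | $\varepsilon/4$ | $O(\sigma^2/(K\varepsilon^2))$ |
| Strongly concave | polynomial | $\varepsilon/4$ | $O(\sigma^2/(K\varepsilon^2))$ |
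| PL | polynomial | $\Theta(\varepsilon/\sqrt\kappa)$ | $\Theta(\kappa\sigma^2/(K\varepsilon^2))$ |

**Notation.** The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. A *query* returns the value and gradient of a function at a chosen point.

## II. Algorithm development

### A. Stored samples as a tilt

We call the noise *additive* if

$$
Q_k(z;\zeta_k)=\widetilde J_k(z)+\langle\zeta_k,z\rangle,\qquad \mathbb E\|\zeta_k-\mathbb E\zeta_k\|^2\le\sigma^2, \tag{2}
$$

where the means $\mathbb E\zeta_k$ are unknown. The term $y^\top e_k$ in the numerical example of [1] has this form. With $N$ independent samples per agent, the empirical risk is

$$
\widehat J(z)=J(z)+\langle b,z\rangle,\qquad \mathbb E\|b\|^2\le\frac{\sigma^2}{KN}. \tag{3}
$$

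We call $b$ the *tilt*. Gradient differences are exact in this model, so variance-reduction corrections add no error. They also cannot remove $b$.

### B. Three strategies

**Smoothed descent–ascent** [2], [3]. Set $\bar x_0=x_0$. At iteration $i$, the agents average their gradient estimates at $z_i$, for instance along a spanning tree, to obtain $g_i=(g_i^x,g_i^y)$. They then update

$$
\begin{aligned}
x_{i+1}&=x_i-2\mu\big(g_i^x+2L(x_i-\bar x_i)\big),\\
y_{i+1}&=y_i+\mu g_i^y,\\
\bar x_{i+1}&=\bar x_i+\tfrac{\mu\nu}{8}(x_i-\bar x_i).
\end{aligned} \tag{4}
$$

**Exhaustive search.** Evaluate $\nabla\widehat J$ on an $\varepsilon/(4L)$-net of a large ball around $z_0$, and return the point where its norm is least.

**Convex compensation.** Under strong concavity, $\widehat J$ is still strongly concave, but its envelope may be unbounded below. Given $\eta\ge\|b\|$, run (4) with constants $2L$ and $\nu/2$ on

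$$
J'(z)=\widehat J(z)+\eta\sqrt{(2\eta/\nu)^2+\|z-z_0\|^2}. \tag{5}
$$

Return the iterate with the least $\|\nabla J'\|$.

## III. Theoretical results

### A. Assumptions

**Assumption 1 (Cost function).** The gradient $\nabla J$ is $L$-Lipschitz. The envelope $P(x)=\max_yJ(x,y)$ is finite, $P^\star=\inf P>-\infty$, and for some $\nu\in(0,L]$,

$$
\|\nabla_yJ(x,y)\|^2\ge2\nu\big(P(x)-J(x,y)\big)\quad\text{for all }x,y.
$$

We measure the initial discrepancy by

$$
\Delta=\big(P(x_0)-P^\star\big)+\big(P(x_0)-J(z_0)\big)+\|\nabla_xJ(z_0)\|^2/L.
$$

The lower bounds allow any randomized algorithm with access to the data of all agents. They therefore hold on every network.

### B. Fundamental construction

A small tilt can hide the location of the maximizers. This alone does not make the problem hard, because a pair can be $\varepsilon$-stationary far from any maximizer. We must also remove all easily found stationary pairs from the rest of the space. The following theorem does this.

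**Theorem 1 (Hard saddles at constant accuracy).** *For every $d\ge C$ there is a random function*

$$
H(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+G(x,y)
$$

*on a Euclidean space of dimension at most $d$ with the following properties. The function $G$ vanishes outside the ball of radius $C$ and has a $C$-Lipschitz gradient. Any algorithm that makes at most $e^{c\sqrt d}$ queries to $H$ outputs a point with $\|\nabla H\|\le c$ with probability at most $e^{-c\sqrt d}$.*

*Proof.* See Appendices A and B. ∎

### C. Main result

**Theorem 2 (Upper bounds).** *Let Assumption 1 hold.*

*(a) Take $\mu=c/L$ in (4). Suppose the estimates, which may be arbitrarily biased, satisfy $\mathbb E\|g_i-\nabla J(z_i)\|^2\le\eta^2$. Then*

$$
\frac1T\sum_{i<T}\mathbb E\|\nabla J(z_i)\|^2\le C\kappa\Big(\frac{L\Delta}{T}+\eta^2\Big).
$$

*(b) If $\|b\|\le\varepsilon/4$, exhaustive search finds an $\varepsilon$-stationary pair of $J$ with $\big(C(1+\sqrt\kappa L\Delta/\varepsilon^2)\big)^d$ queries to $\widehat J$.*

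*(c) If $\|b\|\le\varepsilon/4$ and $J$ is $\nu$-strongly concave in $y$, convex compensation finds one with $O(\kappa L\Delta/\varepsilon^2+\kappa^2)$ queries to $\widehat J$.*

**Theorem 3 (Main result).** *Let $L,\varepsilon>0$ and $\kappa,d\ge C$. There is a random risk $J$ in dimension at most $d$ that satisfies Assumption 1 with $\nu=L/\kappa$, has $\Delta\le C\varepsilon^2/L$ at $z_0=0$, and has the following properties.*

*(a) There is a random tilt with $\|b\|\le C\varepsilon/\sqrt\kappa$ such that any algorithm making at most $e^{c\sqrt d}$ queries to $J+\langle b,\cdot\rangle$ finds an $\varepsilon$-stationary pair with probability at most $e^{-c\sqrt d}$.*

*(b) For every $\sigma>0$, the risk $J$ arises from (2) with identical agents and Gaussian samples, in such a way that the following holds. If*

$$
N\le c\,\frac{\kappa\sigma^2}{K\varepsilon^2},
$$

*then any algorithm that sees all $KN$ samples and makes at most $e^{c\sqrt d}$ queries to their losses finds an $\varepsilon$-stationary pair with probability at most $e^{-c\sqrt d}$.*

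*Both statements hold whether stationarity is required for $J$ or for $\widehat J$.*

*Proof.* See Appendix C for Theorem 3 and Appendix D for Theorem 2. ∎

Table I follows, with success probability $3/4$, from (3) and Markov's inequality. In Theorem 2(a) one outputs a uniformly random iterate. We note four consequences.

1. The smallest mean-square gradient that an efficient method can guarantee from $KN$ samples under (2) is of order $\kappa\sigma^2/(KN)$. Thus the factor $\kappa^2$ on the estimation error can be lowered to $\kappa$ and no further. The lower bound covers every estimator and every choice of combination matrices in [1], with $N$ the number of samples that an agent ever draws.

2. The offline rates of [1] assume that the *empirical* risk is PL. This assumption cannot be replaced by the PL condition for the population. Once $\varepsilon\le c\sigma\sqrt{\kappa/(KN)}$, the offline problem can be exponentially hard even with exact full gradients.

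3. The PL condition and strong concavity are exponentially separated. For large $\kappa$, the same tilt size is polynomially solvable under the latter and intractable under the former.

4. The gap belongs to the pair criterion of [1]. For the criterion $\|\nabla P\|\le\varepsilon$, amplification is already forced statistically. The risks $(Lx\pm\eta)y-\nu y^2/2$ coincide after tilts of size $\eta$, and at every $x$ one of them has $|P'(x)|\ge\kappa\eta$.

## IV. Conclusions

Under additive noise, a nonconvex–PL problem needs $\kappa$ times more data to be solved efficiently than to be solved at all, and this factor is sharp up to constants.

Three questions remain open. The exponent in our lower bound is $\sqrt d$, while exhaustive search has exponent $d$. For general noise the sample lower bound still applies, but we do not claim a matching upper bound. Finally, Theorem 2(c) covers tilts only, and we do not know the threshold for strongly concave risks under arbitrary errors.

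## References

[1] H. Cai, S. A. Alghunaim, and A. H. Sayed, "DAMA: A unified accelerated approach for decentralized nonconvex minimax optimization—Part I," arXiv:2512.13920, 2025.

[2] J. Zhang, P. Xiao, R. Sun, and Z.-Q. Luo, "A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems," *NeurIPS*, 2020.

[3] J. Yang, A. Orvieto, A. Lucchi, and N. He, "Faster single-loop algorithms for minimax optimization without strong concavity," *AISTATS*, 2022.

[4] M. Khan and Y. Xu, "A variance reduced framework for (non)smooth nonconvex-nonconcave stochastic minimax problems with extended Kurdyka-Łojasiewicz property," arXiv:2602.20357, 2026.

[5] S. Pan and J. Li, "Lower bounds for nonconvex-PŁ minimax optimization," arXiv:2608.26799, 2026.

[6] J. Ha, "Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games," arXiv:2610.07814, 2026.

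[7] S. Zhang, Q. Wu, and J. Yang, "Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization," arXiv:2609.35206, 2026.

[8] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[9] S. Zhang, Y. Hu, L. Zhang, and N. He, "Generalization bounds of nonconvex-(strongly)-concave stochastic minimax optimization," *AISTATS*, 2024.

[10] C. Daskalakis, S. Skoulakis, and M. Zampetakis, "The complexity of constrained min-max optimization," *STOC*, 2021.

[11] M. Bernasconi and M. Castiglioni, "The complexity of min-max optimization with product constraints," arXiv preprint, 2026.

[12] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, "Min-max optimization requires exponentially many queries," arXiv:2605.13806, 2026.

[13] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, 1989.

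[14] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," *FOCS*, 2016.

[15] P. K. Lin and Y. Sternfeld, "Convex sets with the Lipschitz fixed point property are compact," *Proc. Amer. Math. Soc.*, 1985.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

## Appendix

### A. A smooth field with hidden zeros

Let $E=\mathbb R^{m+1}$ carry the inner product

$$
\langle a,a'\rangle=\sum_{q=0}^m\pi_qa_qa'_q,\qquad \pi_0=1,\quad \pi_1=\dots=\pi_m=1/m.
$$

Norms, gradients and adjoints refer to this inner product, and $\|\cdot\|_\infty$ is the largest absolute coordinate. Let $Z=[-2,2]^{m+1}$, which has diameter less than $6$. Let $\Pi$ be the projection onto $Z$, and put $R(a)=a-\Pi a$.

**Lemma 1.** *There is an absolute constant $c_1>0$ such that, for all large $m$, there are a random smooth map $F:E\to E$ and a random set $\mathcal S\subset E$ with these properties.*

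- **(F1)** $\|F\|\le1/4$, $\|DF\|\le1/4$ and $\|D^2F\|\le C$ everywhere.
- **(F2)** $a_qF_q(a)\ge0$ whenever $|a_q|\ge2$.
- **(F3)** $\|R(a)+F(a)\|\ge c_1$ for $a\notin\mathcal S$.
- **(F4)** For $a\in Z$, $\|F(a)\|_\infty\le C$ and $\|DF(a)^*\lambda\|_\infty\le C\|\lambda\|_\infty$ for all $\lambda\in E$.
- **(F5)** An algorithm that evaluates $(F,DF)$ at no more than $e^{cm}$ adaptively chosen points hits $\mathcal S$ with probability at most $e^{-cm}$.

*Proof.* Write $a=(\tau,u)$ with $\tau=a_0$. Put $T=\lfloor e^{cm}\rfloor$ and $\ell=7(T+1)$.

**The curve.** Draw $p_{-4},\dots,p_{\ell+4}$ independently and uniformly from $\{\pm1\}^m$. These are unit vectors. Let $\Omega$ be the event that $|\langle p_t,p_{t'}\rangle|\le1/20$ for all $t\ne t'$. By Hoeffding's inequality, $\Omega$ fails with probability at most $(\ell+9)^2e^{-m/800}$. We build the instance conditionally on $\Omega$.

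Fix an even $C^\infty$ function $\beta$ supported on $[-2,2]$, with $\beta'>0$ on $(-2,0)$, $\beta(0)=1/4$ and $\beta(1/2)\ge1/8$. Set

$$
\gamma(s)=\sum_t\beta(s-t)p_t,\qquad s\in[-2,\ell+2].
$$

At most four terms are nonzero. Hence $\|\gamma\|_\infty\le1$, and the first three derivatives of $\gamma$ are bounded by $C$ in the same norm.

The curve $s\mapsto(\beta(s-t))_t$ in $\ell^2(\mathbb Z)$ commutes with integer shifts and has nonzero velocity. It is injective, since the position and value of its last nonzero entry determine $s$. On $\Omega$, the Gram matrix of any eight vertices has eigenvalues at least $13/20$. Compactness modulo shifts therefore gives

$$
\|\gamma(s)-\gamma(s')\|\ge c\min\{|s-s'|,1\}. \tag{6}
$$

Choose an absolute $r\le1/80$ so small that $\|\gamma(s)-\gamma(s')\|\le6r$ forces $|s-s'|<1/4$. Let $U$ be the open $3r$-neighborhood of $\gamma([-1,\ell])$.

For $u\in U$, the parameters with $\|u-\gamma(s)\|<3r$ lie in an interval of length $O(r)$. If $r$ is small, then $\|\gamma'\|^2-\langle u-\gamma,\gamma''\rangle\ge c$ on that interval. The nearest parameter $s(u)$ is thus unique and smooth, with

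$$
\nabla s(u)=\frac{\gamma'(s)}{\|\gamma'(s)\|^2-\langle u-\gamma(s),\gamma''(s)\rangle}.
$$

In particular, $\|\nabla s\|_\infty\le C$ and $\|\nabla^2s\|\le C$.

**The field.** Put $\chi(v)=\psi(2-\|v\|/r)$ and $h(s)=s\psi(4s)$. Define a vector $\Phi$ and a scalar $\omega\in[0,1]$ as follows.

1. For $\tau<-1/2$, let $\Phi=u-\gamma(0)$ and $\omega=1-\psi(\tau+2)(1-\chi(\Phi))$.
2. For $|\tau|<1$ and $u\in U$, let $\Phi=u-\gamma(h(s(u)+\tau))$ and $\omega=\chi(\Phi)\,\psi(\ell-1-s(u))$.
3. At points with $\tau>-1$ not covered by case 2, let $\omega=0$ and $\omega\Phi=0$.

We check that $\omega$ and $\omega\Phi$ are well defined and smooth. In case 2, $\|\Phi\|\le2r$ implies $|s-h(s+\tau)|<1/4$, and so $s>-1/4$. This is impossible for $\tau\ge1/2$, because then $h(s+\tau)=s+\tau$. For $\tau\le-1/2$ it forces $h(s+\tau)=0$, because otherwise $h(s+\tau)\le s-1/2$.

Conversely, $\|u-\gamma(0)\|\le2r$ gives $|s|<1/4$, so $h(s+\tau)=0$ for $\tau\le-1/2$. The definitions therefore agree where they overlap. In case 2, the support of $\omega$ has $\tau\le1/2$ and lies within $2r$ of $\gamma([-1/4,\ell-1])$. Extension by zero is thus smooth.

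Now define

$$
F^\circ(a)=(1-2\omega,\ \omega\Phi),\qquad F(a)=c_2\,\psi(5-\|a\|)\,F^\circ(a),
$$

and let $\mathcal S$ consist of the points whose $u$ is within $2r$ of $\gamma([\ell-2,\ell-1])$.

**Properties (F1)–(F4).** All derivative bounds above are absolute, so (F1) holds for a small absolute $c_2$. For $q\ge1$, (F2) follows from $\omega\ge0$ and $\|\gamma\|_\infty\le1$. For $q=0$, it holds because $\omega=1$ when $\tau\le-2$ and $\omega=0$ when $\tau\ge2$.

Let $a\notin\mathcal S$. If $\omega\notin[1/4,3/4]$, then $\|F^\circ\|\ge1/2$. Otherwise $\chi(\Phi)<1$, so $\|\Phi\|>r$ and $\|F^\circ\|\ge r/4$. Thus $\|F\|\ge c_2r/4$ when $\|a\|\le4$, while $\|R\|\ge1$ when $\|a\|>4$. By (F2), $\langle R,F\rangle\ge0$, and (F3) follows.

On $Z$, the gradient of $\langle\lambda,F\rangle$ is a linear combination of four vectors: the $u$-part of $\lambda$, $\Phi$, $\nabla s$, and the unit vector in $\tau$. The first coefficient is $O(1)$ and the others are $O(\|\lambda\|_\infty)$. The last three vectors have bounded coordinates. This proves (F4).

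**Property (F5).** Work without conditioning on $\Omega$. Let $F^{(j)}$ be the same construction with $7j$ in place of $\ell$. It uses only the vertices $p_t$ with $t\le7j+4$. On $\Omega$, it agrees with $F$ near $(\tau,u)$ unless

$$
\|u-\gamma(s)\|\le2r\quad\text{for some }s\in[7j-2,\ell-1]. \tag{7}
$$

For $j\le T$, every point of $\mathcal S$ satisfies (7).

Simulate the algorithm by answering its $j$th query with $F^{(j)}$, stopping if the vertices used so far violate $\Omega$. The $j$th simulated query is independent of the vertices with $t\ge7j-2$. Suppose it satisfies (7) and $\Omega$ holds. Then $\|u\|\le2$, and the integer $t$ nearest to $s$ satisfies

$$
\langle u,p_t\rangle\ge\tfrac18-\tfrac3{80}-2r\ge\tfrac1{16}.
$$

For each $j$ and $t$, Hoeffding's inequality bounds the probability of this by $e^{-m/2048}$. If $\Omega$ holds and none of these events occurs, the simulated and true runs coincide and avoid $\mathcal S$. A union bound proves (F5) for small $c$, since conditioning on $\Omega$ costs at most a factor of two. ∎

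### B. Proof of Theorem 1

The field $F$ is not a gradient. To encode it in one, we build a switch whose output is insensitive to whatever reads it.

Let $p=\frac12\|R\|^2$, so that $\nabla p=R$. For $x,x'\in E$, write $v=x-x'$ and $\tilde v=\psi(11-\|v\|)v$. For $M\in\mathbb R$ and $s\in[0,1]$, define

$$
g_{M,s}(x,x')=p(x)-p(x')+\tfrac M2\|v\|^2+s\langle\tilde v,F(x)\rangle.
$$

**Lemma 2.** *Suppose $\|\nabla g_{M,s}(x,x')\|\le\delta\le\min\{1/4,c_1/2\}$. Then:*

1. $\|v\|\le9$;
2. $\|v\|\le8\delta+3(\delta+3s)/|M|$ *if* $M\ne0$;
3. $\|v\|\ge c_1/4$ *if* $s=1$, $|M|\le1$ *and* $x\notin\mathcal S$.

*Proof.* Put $w=\Pi x-\Pi x'$. Adding the two partial gradients and using (F1) gives

$$
\|v-w\|=\|R(x)-R(x')\|\le2\delta+\|v\|/4. \tag{8}
$$

Since $\|w\|<6$, the first claim follows. Hence $\tilde v=v$ near this point, and the partial gradients are

$$
R(x)+Mv+sF(x)+sDF(x)^*v,\qquad -R(x')-Mv-sF(x).
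$$

Both $R(x)+Mv$ and $R(x')+Mv$ therefore have norm at most $\delta+3s$. The projection inequalities $\langle R(x),w\rangle\ge0\ge\langle R(x'),w\rangle$ then give

$$
|M\langle v,w\rangle|\le(\delta+3s)\|w\|.
$$

If $\|v\|>8\delta$, then (8) gives $\|v-w\|\le\|v\|/2$, so $\langle v,w\rangle\ge\|v\|\|w\|/3>0$. This proves the second claim.

For the third, $R$ is $1$-Lipschitz, so (F3) gives $c_1\le\|R(x)+F(x)\|\le\delta+2\|v\|$. ∎

**The function.** Fix an integer $k\ge83(4/c_1)^2$. Let $n$ be a large absolute constant, chosen below. For each $q\in\{0,\dots,m\}$ and $i\in\{-n,\dots,n\}$, take a pair $x_{qi},x'_{qi}\in E$. Give the resulting space the squared norm

$$
\sum_q\pi_q\sum_i\big(\|x_{qi}\|^2+\|x'_{qi}\|^2\big).
$$

Its dimension is $O(m^2)$. Define

$$
a_q=4\psi\Big(\sum_i\|v_{qi}\|^2-82\Big)-2,\qquad s_q=\vartheta(F_q(a)),\qquad \vartheta(t)=\psi\Big(\frac12-\frac t{c_1}\Big).
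$$

Thus $a\in Z$. Also $s_q=0$ if $F_q(a)\ge c_1/2$, and $s_q=1$ if $F_q(a)\le-c_1/2$. Set

$$
H_0=\sum_q\pi_q\sum_i g_{i/k,\,s_q}(x_{qi},x'_{qi}).
$$

Write $\Lambda_q=\sum_i\langle\tilde v_{qi},F(x_{qi})\rangle$ and $\lambda_q=\vartheta'(F_q(a))\Lambda_q$. By the chain rule, the $(q,i)$ block of $\nabla H_0$ equals $\nabla g_{M,s}$ evaluated with the frozen parameters

$$
s=s_q,\qquad M=\frac ik+f_q,\qquad f_q=8\psi'\Big(\sum_j\|v_{qj}\|^2-82\Big)\,[DF(a)^*\lambda]_q. \tag{9}
$$

The feedback $f_q$ is the same for all copies $i$.

**Small gradients reveal $\mathcal S$.** Suppose that $\|\nabla H_0\|\le n^{-2}$, and that neither $a$ nor any $x_{qi}$ lies in $\mathcal S$. We derive a contradiction. In this step, $C$ does not depend on $n$.

Put $\delta=1/n$. Call $q$ *quiet* if all its blocks have gradient norm at most $\delta$. The other indices have total weight at most $n^{-2}$.

The numbers $i/k+f_q$ are $1/k$ apart, so at most one has absolute value below $1/(2k)$. For quiet $q$, apply Lemma 2(1) to that copy and Lemma 2(2) to the rest. Summing a harmonic series gives $|\Lambda_q|\le C\log n$. For every $q$ we have $|\Lambda_q|\le Cn$. Hence, by (9) and (F1),

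$$
\|f\|\le C\|\Lambda\|\le C\log n.
$$

Call $q$ *good* if it is quiet and $|f_q|\le n/k-1$. By Markov's inequality, the remaining indices have weight at most $C(\log n)^2/n^2$. For large $n$, every good $q$ satisfies $|F_q(a)|<c_1/2$, for the following reasons.

- If $F_q(a)\ge c_1/2$, then $s_q=0$. Lemma 2 gives $\sum_i\|v_{qi}\|^2\le81+(2n+1)(8+6k)^2\delta^2\le82$. Thus $a_q=-2$, contradicting (F2).
- If $F_q(a)\le-c_1/2$, then $s_q=1$. At least $k$ copies have $|i/k+f_q|\le1$, so Lemma 2(3) gives $\sum_i\|v_{qi}\|^2\ge83$. Thus $a_q=2$, again contradicting (F2).

The weights sum to $2$. Using (F4) for the indices that are not good, we obtain

$$
\|F(a)\|^2\le c_1^2/2+C(\log n)^2/n^2<c_1^2
$$

for a large absolute $n$, which we now fix. Since $R(a)=0$, this contradicts (F3).

**Smoothness.** Write $H_0=A+H_1$, where

$$
A=\tfrac12\sum_q\pi_q\sum_i\Big(\|x_{qi}\|^2-\|x'_{qi}\|^2+\tfrac ik\|v_{qi}\|^2\Big).
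$$

The function $p-\frac12\|\cdot\|^2$ has gradient $-\Pi$, which is bounded and Lipschitz. The rest of $H_1$ is $\sum_q\pi_qs_q\Lambda_q$.

Each $a_q$ and $\Lambda_q$ depends only on the variables with index $q$, and is bounded together with its first two derivatives. So $\nabla H_1$ is bounded. Along a line of unit speed, the second derivative of $\sum_q\pi_qs_q\Lambda_q$ is

$$
\sum_q\pi_q\Big[s_q\ddot\Lambda_q+2\dot s_q\dot\Lambda_q+\Lambda_q\vartheta''(F_q)\,(DF\dot a)_q^2\Big]+\langle\lambda,D^2F[\dot a,\dot a]\rangle+\langle DF^*\lambda,\ddot a\rangle.
$$

All terms but the last are bounded by (F1) and Cauchy–Schwarz. The last is at most $\|DF^*\lambda\|_\infty\sum_q\pi_q|\ddot a_q|\le C$, by (F4). Hence $\nabla H_1$ is $C$-Lipschitz.

**Normal form.** The form $A$ consists of blocks

$$
\begin{pmatrix}1+M&-M\\-M&M-1\end{pmatrix},\qquad |M|\le n/k,
$$

each with determinant $-1$. A fixed linear change of variables, with norm and inverse norm at most $C$, turns $A$ into $\frac12\|x\|^2-\frac12\|y\|^2$ on a standard Euclidean space.

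In these variables, set $G(z)=\psi(2-\|z\|/r_1)H_1(z)$ and $H=A+G$. Since $H_1(0)=0$ and $\nabla H_1$ is bounded, $\|\nabla G\|\le C$ independently of $r_1$. For a large absolute $r_1$, we thus have $\|\nabla H\|\ge1$ on $\|z\|\ge r_1$, and $H=H_0$ inside that ball.

A query to $H$ can be answered from $(F,DF)$ at the $O(m)$ points $a$ and $x_{qi}$, which are known functions of the query. If the output has $\|\nabla H\|\le c$, one of its own such points lies in $\mathcal S$. Property (F5) with $m=\Theta(\sqrt d)$ completes the proof. ∎

### C. Proof of Theorem 3

Replacing $J(z)$ by $\alpha J(z/\alpha')$ adjusts $L$ and $\varepsilon$ freely. It preserves $\kappa$, $L\Delta/\varepsilon^2$, $\|b\|/\varepsilon$ and $\sigma/\varepsilon$. We may therefore take $L$ to be a large absolute constant and $\varepsilon$ to be the accuracy in Theorem 1.

**The risk.** Take $H$ and $G$ from Theorem 1 in dimension at most $d/2$, and let $B$ be an absolute bound on $|G|$. Put $m=\lfloor\sqrt d\rfloor$, and draw $e$ uniformly from $\{\pm m^{-1/2}\}^m$, independently of $H$. Norms in this appendix are standard Euclidean norms.

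The maximizing variable is $(y,w)$ with $w\in\mathbb R^m$. For $\rho\ge1$, define $t=\|w/\rho-e\|$, $\varphi(t)=\psi(4t-1)$, and

$$
J(x,y,w)=\tfrac12\|x\|^2-\tfrac12\|y\|^2-\varphi(t)\big(B-G(x,y)\big)-\tfrac12t^2.
$$

This function is $C$-smooth. Its envelope is $P(x)=\frac12\|x\|^2$, attained at $y=0$ and $w=\rho e$. Also $\Delta\le C$.

Since $\varphi'\ge0$ and $B\ge G$, we have $\rho\|\nabla_wJ\|\ge t$. Moreover, $\|y\|\le\|\nabla_yJ\|+C\varphi$ and $\varphi^2\le\varphi\le16t^2$. Therefore

$$
P-J\le\|\nabla_yJ\|^2+Ct^2\le C\rho^2\|\nabla_{(y,w)}J\|^2.
$$

Assumption 1 thus holds with $\nu=L/\kappa$ for $\rho=c\sqrt\kappa$.

**Part (a).** Let $b=(0,0,-e/\rho)$ and $\widetilde J=J+\langle b,\cdot\rangle$. Then $\|b\|=1/\rho\le C\varepsilon/\sqrt\kappa$. Where $t>1/2$,

$$
\widetilde J=H(x,y)-B-\tfrac12\big(1+\|w\|^2/\rho^2\big), \tag{10}
$$

which does not involve $e$.

Simulate the algorithm using the right side of (10) everywhere, and count its output as one more query. All simulated queries are independent of $e$. For a fixed $w$, the event $t\le1/2$ implies $\|w/\rho\|\le3/2$ and $\langle w/\rho,e\rangle\ge1/2$. By Hoeffding's inequality it has probability at most $e^{-m/18}$.

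If no simulated query has $t\le1/2$, the true and simulated runs coincide, and $\nabla_{(x,y)}J=\nabla H$ at the output. A union bound and Theorem 1 show that the event

$$
\mathcal A=\big\{\|\nabla_{(x,y)}J\|\le\varepsilon\text{ at the output}\big\}
$$

has probability at most $e^{-c_3m}$ for an absolute $c_3>0$. The event $\mathcal A$ is necessary for $\varepsilon$-stationarity of $J$, and of any tilt of $J$ in the variable $w$.

**Part (b).** Give every agent the loss

$$
Q_k(x,y,w;\zeta)=\widetilde J(x,y,w)+\langle\zeta,w\rangle,\qquad \zeta\sim\mathcal N\big(e/\rho,\ (\sigma^2/m)I_m\big).
$$

Its mean is $J$, its gradient variance is $\sigma^2$, and every sample loss is $L$-smooth.

Let $\mathbb P_0$ be the law of the same experiment with samples of mean zero. Under $\mathbb P_0$ the samples are independent of the instance, so the algorithm is a randomized algorithm querying $\widetilde J$. Part (a) gives $\mathbb P_0(\mathcal A)\le e^{-c_3m}$.

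For every instance, the likelihood ratio of the $KN$ samples has second moment $\exp(KNm/(\rho^2\sigma^2))$ under $\mathbb P_0$. By Cauchy–Schwarz,

$$
\mathbb P(\mathcal A)\le\exp\Big(\frac{KNm}{2\rho^2\sigma^2}-\frac{c_3m}2\Big)\le e^{-c_3m/4}
$$

whenever $KN\le c_3\rho^2\sigma^2/2$. This is the stated range of $N$. ∎

### D. Proof of Theorem 2

**Part (a).** Let $W(x,y,\bar x)=J(x,y)+L\|x-\bar x\|^2$. Both $W$ and $\max_yW$ are $L$-strongly convex in $x$. Denote their minimizers by $\hat x(y,\bar x)$ and $x^\circ(\bar x)$, and their minimum values by $\underline W(y,\bar x)$ and $\overline W(\bar x)$.

The minimizers are $C$-Lipschitz, and

$$
\nabla_y\underline W=\nabla_yJ(\hat x,y),\qquad \nabla_{\bar x}\underline W=2L(\bar x-\hat x),\qquad \nabla\overline W=2L(\bar x-x^\circ).
$$

Hence the potential $V=W-2\underline W+2\overline W$ is $CL$-smooth. It satisfies $V\ge P^\star$. Initially, $\overline W\le P(x_0)$ and $\underline W\ge J(z_0)-\|\nabla_xJ(z_0)\|^2/(2L)$, so $V_0-P^\star\le\Delta$.

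Put

$$
u_1=\nabla_xW,\quad u_2=\nabla_y\underline W,\quad u_3=2L(\bar x-x),\quad S=\|u_1\|^2+\|u_2\|^2+\|u_3\|^2/\kappa.
$$

Strong convexity gives $\|\nabla_yJ(x,y)-u_2\|\le L\|x-\hat x\|\le\|u_1\|$. The PL condition at $(\hat x,y)$, together with $\underline W\le\overline W$, gives

$$
\|u_2\|^2\ge2\nu\Big(\max_{y'}W(\hat x,y',\bar x)-\overline W\Big)\ge\nu L\|\hat x-x^\circ\|^2.
$$

Now

$$
\nabla V=\big(u_1,\ \nabla_yJ-2u_2,\ u_3+4L(\hat x-x^\circ)\big).
$$

With exact gradients, (4) moves by $\mu\xi$, where $\xi=(-2u_1,\nabla_yJ,-u_3/(16\kappa))$. Therefore

$$
\langle\nabla V,\xi\rangle\le-\|u_1\|^2-\|u_2\|^2-\frac{\|u_3\|^2}{16\kappa}+\frac{\|u_2\|\|u_3\|}{4\sqrt\kappa}\le-\frac S{32}.
$$

Both $\|\xi\|^2$ and $\|\nabla_{(x,y)}V\|^2$ are at most $CS$, and the gradient error enters only the updates of $x$ and $y$. For $\mu=c/L$, smoothness and Young's inequality give

$$
V_{i+1}\le V_i-\frac\mu{64}S_i+C\mu\|g_i-\nabla J(z_i)\|^2. \tag{11}
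$$

Finally, $\nabla_xJ=u_1+u_3$, so $\|\nabla J\|^2\le C\kappa S$. Summing (11) proves (a).

**Part (b).** With exact gradients, (4) reaches an $\varepsilon/4$-stationary pair within $T=1+\lceil C\kappa L\Delta/\varepsilon^2\rceil$ steps. By (11) and Cauchy–Schwarz, this pair is within $C\sqrt{T\Delta/L}$ of $z_0$. That ball has an $\varepsilon/(4L)$-net of the stated size.

Some net point has $\|\nabla J\|\le\varepsilon/2$. The net point that minimizes $\|\nabla\widehat J\|$ therefore has $\|\nabla J\|\le\varepsilon/2+2\|b\|\le\varepsilon$.

**Part (c).** Take $\eta=\varepsilon/4$. The term added in (5) has gradient norm at most $\eta$ and Hessian between $0$ and $(\nu/2)I$. So $J'$ is $2L$-smooth and $(\nu/2)$-strongly concave in $y$, and $\|\nabla J'-\nabla J\|\le\varepsilon/2$.

After subtracting the constant $\langle b,z_0\rangle$,

$$
J(z)\le J'(z)\le J(z)+2\eta^2/\nu+2\eta\|z-z_0\|.
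$$

The envelope of $J'$ is thus at least $P^\star$. By strong concavity of $J$, its value at $x_0$ is at most $P(x_0)+\Delta+6\eta^2/\nu$. The initial discrepancy of $J'$ is consequently $O(\Delta+\eta^2/\nu)$.

The gradient of $J'$ is available exactly. Part (a) gives an iterate with $\|\nabla J'\|\le\varepsilon/2$ after $O(\kappa L\Delta/\varepsilon^2+\kappa^2)$ steps, and that iterate is $\varepsilon$-stationary for $J$. ∎
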